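\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\Dn}{\mathsf{D}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\title{On the Size of Error Balls with One Deletion and Any Number of Insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strand in a DNA storage system may suffer several types of errors at once, and the size of its error ball then depends on the strand. For one deletion combined with insertions, a formula for this size was known for at most two insertions. We give an exact formula for one deletion and $t$ insertions, valid for every $t$, every alphabet size $q$ and every sequence of length $n\geq2$. We then study the largest such ball. For $q\geq t+2$ we find its size in closed form. For fixed $q\leq t+1$ and all sufficiently large $n$, we show that the exact maximum is attained by one of a bounded number of explicit sequences, which have period $q$ except at $\Theta(\sqrt n)$ evenly spaced positions. We also derive the ball sizes for one deletion with any number of substitutions, and for one substitution with any number of insertions.
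\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{NA} is an attractive archival medium because it is dense and long-lived. However, synthesis and sequencing return imperfect copies of a strand, and one copy may contain deletions, insertions and substitutions together. Recovering the strand from several copies is Levenshtein's sequence reconstruction problem \cite{Lev}. Its basic object is the error ball, which consists of all outputs that the channel can produce from a given input.

For insertions alone, or substitutions alone, all balls have the same size. For mixed errors the size depends on the center, and few formulas are known; see \cite[Table 1]{PZ}. Sala and Dolecek \cite{SD} treated one deletion with one insertion, and Smagloy \emph{et al.} \cite{SWWY} one deletion with one substitution. For binary sequences, Abu-Sini and Yaakobi \cite{AY} treated one deletion with $t$ substitutions, and one insertion with one substitution. The work closest to ours is by Abbasian, Mirmohseni and Nasiri Kenari \cite{AMN}. Their main theorem gives the size of the $q$-ary single-deletion double-insertion ball, by inclusion-exclusion over the deleted symbol. They also found the $q$-ary single-deletion double-substitution and single-insertion single-substitution ball sizes, and they asked for the extremal sizes of mixed balls. Pi and Zhang \cite{PZ} have since found the minimum for all parameters. For deletions mixed with insertions, the maximum was found for one error of each type by Bar-Lev, Etzion and Yaakobi \cite{BEY}.

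In this paper we extend the main theorem of \cite{AMN} from two insertions to any number $t$ (Theorem \ref{thm:size}). We then solve the maximization problem for this channel, for every length when $q\geq t+2$ and for large length when $q\leq t+1$ (Theorem \ref{thm:max}). In the second case the answer is the best of boundedly many explicit sequences. Finally, we extend the other two formulas of \cite{AMN} to any number of substitutions and insertions, respectively (Theorems \ref{thm:ds} and \ref{thm:is}). This includes the single-substitution double-insertion channel, which was left open there.

Instead of inclusion-exclusion, we read the output from left to right and keep two pointers into the center. This device is known. It is a form of the Levenshtein automaton \cite{SM}, which Touzet \cite{Tou} used to count edit-distance neighborhoods algorithmically, and it is close to the particle description of common subsequences by Bukh and Cox \cite{BC}. We turn the motion of the pointers into a random walk, and we show that the ball size is determined by the expected number of returns of this walk to one diagonal.

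Section II fixes the notation and introduces the walk. Sections III and IV treat the single-deletion multiple-insertion channel, and Sections V and VI the two channels with substitutions. Section VII lists open problems. The longer proofs are in the appendices.

\section{Definitions, Preliminaries and Existing Results}
\subsection{Definitions}
Throughout, $q,n\geq2$, $\Sigma_q=\{0,\ldots,q-1\}$ and $\w=\omega_1\cdots\omega_n\in\Sigma_q^n$. We write $\w_{[i,j]}$ for the substring $\omega_i\cdots\omega_j$. The sequence $\w$ has $\rho=\rho(\w)$ runs, of lengths $\ell_1,\ldots,\ell_\rho$. An index $k<n$ is a \emph{boundary} if $\omega_k\neq\omega_{k+1}$. A substring is \emph{alternating} if it has the form $abab\cdots$ with $a\neq b$, and $s_1,s_2,\ldots$ are the lengths of the maximal alternating substrings.

As in \cite{AMN}, $\B_{t_1,t_2,t_3}(\w)$ is the ball for at most $t_1$ substitutions, exactly $t_2$ deletions and exactly $t_3$ insertions. We write $\ind[\cdot]$ for an indicator and $[z^t]f$ for the coefficient of $z^t$ in $f$, and we set $0^0=1$. For $a,b\geq0$ put
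\begin{align}
W_{a,b}&=[z^{t-b}]\frac{1}{(1-(q-1)z)^{n-1-a}\,(1-(q-2)z)^{a+b+1}}\nonumber\\
&=\sum_{i=0}^{t-b}\binom{n-2-a+i}{i}\binom{a+t-i}{a+b}(q-1)^i(q-2)^{t-b-i}.\label{eq:W}
\end{align}
These numbers depend on $n,q,t$ but not on $\w$, and they vanish for $b>t$.

\begin{Definition}
Let $c\in\{1,2\}$. A \emph{$c$-shape} is a list of integers $(g_1,\ldots,g_m)$ with $g_1=c$, $g_i\geq c$ and $|g_{i+1}-g_i|=1$. A step $+1$ is an \emph{ascent} and a step $-1$ is a \emph{descent}. A sequence $\vv$ of length $\ell>c$ \emph{fits} the shape if the following scan succeeds. Start at $j=c+1$. For $i=1,\ldots,m$, increase $j$ as long as $j\leq\ell$ and $v_j=v_{j-g_i}$. After stage $i<m$, require $j\leq\ell$, and increase $j$ by one if $g_{i+1}>g_i$. After stage $m$, require $j=\ell+1$.
\end{Definition}

Thus $\vv$ fits the shape when it consists of maximal stretches with periods $g_1,\ldots,g_m$. For example, the constant sequences fit $(1)$ and the alternating sequences fit $(2)$.

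\subsection{Preliminaries and Existing Results}
The number of sequences obtained by $t$ insertions into any sequence of length $m$ is \cite{Lev}
\[
I(m,t)=\sum_{i=0}^t\binom{m+t}{i}(q-1)^i=[z^t]\frac1{(1-(q-1)z)^m(1-qz)}.
\]
The main theorem of \cite{AMN} expresses $|\B_{0,1,2}(\w)|$ through $\rho$ and four further statistics. These count the pairs and triples of length-$(n-1)$ subsequences of $\w$ whose double-insertion spheres have intersections of prescribed sizes. We use the following walk in their place.

\begin{Definition}
A \emph{cell} is a pair $(i,j)$ with $1\leq i<j\leq n$. Its \emph{column} is $j$, its \emph{gap} is $j-i$, and it is a \emph{match} if $\omega_i=\omega_j$. The \emph{walk of $\w$} starts at $(1,2)$ and stops on entering column $n+1$. From a match it \emph{slides} to $(i+1,j+1)$. At any other cell it tosses a coin:
\begin{itemize}
\item the outcome $\Up$, of weight $p$, leads to $(i,j+1)$;
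\item the outcome $\Dn$, of weight $\bar p=1-p$, leads to $(i+1,j)$ if the gap is at least two, and to $(i+1,j+1)$ if the gap is one.
\end{itemize}
\end{Definition}

Probabilities and expectations for this walk are polynomials in $p$. Let $h_k$ be the probability of visiting $(k,k+1)$. The expected number of tosses at gap one is
\[
H_{\w}=\sum_{k\text{ a boundary}}h_k.
\]

\section{The Single-Deletion Multiple-Insertion Ball Size}
\begin{Definition}
A \emph{chain} in $\w$ with $r\geq0$ links consists of boundaries $k_0<\cdots<k_r$ and, for each $1\leq i\leq r$, a $2$-shape that $\w_{[k_{i-1},k_i+1]}$ fits. It has \emph{type} $(a,b)$ if its shapes have $a$ descents and $b-r$ ascents in total. Let $N_{a,b}(\w)$ be the sum of $(-1)^r$ over all chains of type $(a,b)$.
\end{Definition}

\begin{Theorem}\label{thm:size}
For all $q,n\geq2$, $t\geq0$ and $\w\in\Sigma_q^n$,
\[
|\B_{0,1,t}(\w)|=I(n-1,t)+\sum_{0\leq a\leq b\leq t}N_{a,b}(\w)\,W_{a,b}.
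\]
\end{Theorem}

\begin{Remark}
The statistics $N_{a,b}(\w)$ depend neither on $q$ nor on $t$. The number of lists of shapes that enter the formula is bounded in terms of $t$ alone. The case $t=2$ is written out in Corollary \ref{cor:two}.
\end{Remark}

\begin{IEEEproof}
By Lemma \ref{lem:chain} below, $H_{\w}=\sum N_{a,b}(\w)\bar p^{\,a}p^b$, and only terms with $a\leq b$ occur. Substitute this in Lemma \ref{lem:gf}, where $\bar p=(1-(q-1)z)/(1-(q-2)z)$. The monomial $\bar p^{\,a}p^b$ contributes $W_{a,b}$ to the coefficient of $z^t$.
\end{IEEEproof}

\begin{Lemma}\label{lem:gf}
With $p=z/(1-(q-2)z)$,
\[
\sum_{t\geq0}|\B_{0,1,t}(\w)|\,z^t=\frac1{(1-(q-1)z)^{n-1}}\left(\frac1{1-qz}+\frac{H_{\w}}{1-(q-2)z}\right).
\]
\end{Lemma}
\begin{IEEEproof}
Given a sequence $\vy$, let $i-1$ be the length of the longest prefix of $\w$ that is a subsequence of $\vy$. Let $j-1$ be the length of the longest prefix that is a subsequence of $\vy$ after at most one deletion. The empty sequence has $(i,j)=(1,2)$. A sequence of length $n-1+t$ lies in the ball exactly when $j=n+1$. While $j\leq n$, appending a symbol $c$ gives
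\[
i'=i+\ind[c=\omega_i],\qquad j'=\max\{j+\ind[c=\omega_j],\ i'+1\}.
\]
The second term in the maximum accounts for deleting the last symbol of the prefix.

At a match, one symbol causes a slide and $q-1$ symbols change nothing. So a slide, with the idle symbols before it, has generating function $u=z/(1-(q-1)z)$. At any other cell, $\omega_j$ causes the move $\Up$, $\omega_i$ causes the move $\Dn$, and $q-2$ symbols are idle. Each of these two moves has generating function $p$. Since $p=u\bar p$, the generating function of every move is its weight in the walk, multiplied by $u$ if it raises $i$. Once column $n+1$ is reached, the remaining symbols are arbitrary. If $g$ is the final gap, then $i$ has been raised $n-g$ times. Hence
\[
\sum_{t}|\B_{0,1,t}(\w)|\,z^{n-1+t}=\frac{u^{n-1}}{1-qz}\,\mathbb E[u^{1-g}].
\]
Now follow the quantity $u^{1-\text{gap}}$ along the walk. It starts at $1$, and slides preserve it. A toss at gap at least two multiplies it on average by $p/u+\bar pu=1$. A toss at gap one changes it from $1$ to $p/u+\bar p=1+(1-2p)$ on average. Therefore $\mathbb E[u^{1-g}]=1+(1-2p)H_{\w}$. Finally, $1-2p=(1-qz)/(1-(q-2)z)$.
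\end{IEEEproof}

\begin{Lemma}\label{lem:chain}
$H_{\w}=\sum_{a,b}N_{a,b}(\w)\,\bar p^{\,a}p^b$.
\end{Lemma}
\begin{IEEEproof}
Suppose that the walk misses $(k,k+1)$, and let $l<k$ be the largest index for which it visits $(l,l+1)$. It leaves that cell by $\Up$, so $l$ is a boundary. It then keeps a gap of at least two until it enters column $k+2$. The successive gaps of this piece form a $2$-shape that $\w_{[l,k+1]}$ fits, and each such shape describes exactly one such piece. Hence
\[
h_k=1-\sum_{l<k,\ l\text{ a boundary}}h_l\,e(l,k),
\]
where $e(l,k)$ is the sum of $\bar p^{\,\#\text{descents}}\,p^{1+\#\text{ascents}}$ over these shapes. Iterate this identity and sum over the boundaries $k$.
\end{IEEEproof}

\begin{Corollary}\label{cor:two}
Let $F(\w)$ be the number of pairs of boundaries $l<k$ such that $\w_{[l,k+1]}$ fits $(2,3)$ or $(2,3,2)$. Then
\begin{align*}
|\B_{0,1,2}(\w)|={}&I(n-1,2)+(\rho-1)\left(\tbinom n2(q-1)^2+(n-1)(q-1)(q-2)+(q-2)^2\right)\\
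&-\big((n+1)(q-1)-2\big)\sum_k\binom{s_k-1}2+\sum_k\binom{s_k-1}3-F(\w).
\end{align*}
\end{Corollary}
\begin{IEEEproof}
A chain whose $r$ shapes all equal $(2)$ is a choice of $r+1$ boundaries inside one maximal alternating substring. The only other chains with $b\leq2$ have one link, of shape $(2,3)$ or $(2,3,2)$, and no sequence fits both.
\end{IEEEproof}

\begin{Example}
(i) For $q=2$ and $\w=01011010$ we have $F=9$, and the size is $46+168-42+2-9=165$. For $q=3$ and $\w=01110021$ we have $F=1$, and the size is $163+508-1=670$. Both values agree with \cite[Example 3]{AMN}.

(ii) For $\w=0120$ the nonzero statistics are $N_{0,0}=3$, $N_{0,2}=-3$ and $N_{0,4}=1$. For $q=3$ and $t=3$ the size is $233+3\cdot111-3\cdot9=539$.
\end{Example}

\section{The Maximum Single-Deletion Multiple-Insertion Ball Size}
In this section and the appendices $t\geq1$, and implied constants depend only on $q$ and $t$. Let $C_l=\frac1{l+1}\binom{2l}l$ and
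\[
\Gamma=I(n-1,t)+(n-1)W_{0,0}-\sum_{l=2}^{\min\{t,\,n-1\}}(n-l)\,C_{l-1}W_{l-2,l}.
\]

\begin{Definition}
Let $n>q$. A sequence is \emph{regular} if any $q-1$ consecutive symbols are distinct. A \emph{defect} of a regular sequence is an index $d\leq n-q+1$ with $\omega_d=\omega_{d+q-1}$. Put $\chi=\ind[q\geq3]$ and $n'=n-q+2-2\chi$. If the defects are $d_1<\cdots<d_{K-1}$, set $d_0=\chi$, $d_K=n'+\chi$ and $L_k=d_k-d_{k-1}$. We call $(L_1,\ldots,L_K)$ the \emph{profile}; its sum is $n'$. For $1\leq K<n'$, let $\w_{n,K}$ be the regular sequence that begins with $0,1,\ldots,q-2$ and satisfies
\[
L_1+\cdots+L_k=1+\left\lfloor\frac{k(n'-1)}K\right\rfloor,\qquad 1\leq k\leq K.
\]
\end{Definition}

In a regular sequence, $q-1$ consecutive symbols are followed either by the first of them, at a defect, or by the one symbol they omit. So every set of defects occurs, and it determines the sequence up to a renaming of the symbols. Moreover,
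\begin{equation}\label{eq:period}
\omega_i=\omega_{i+q}\quad\text{if $i\leq n-q$ and neither $i$ nor $i+1$ is a defect.}
\end{equation}
Reversing a regular sequence reverses its profile. Every binary sequence is regular, with profile $(s_1,s_2,\ldots)$. For $q=4$, an isolated defect looks like $\cdots\mathtt{ACGT\,ACGT\,CAGT\,CAGT}\cdots$.

\begin{Theorem}\label{thm:max}
Let $q\geq2$ and $t\geq1$.

(i) For all $n\geq2$ and $\w\in\Sigma_q^n$ we have $|\B_{0,1,t}(\w)|\leq\Gamma$. If $q\geq t+2$, the maximum equals $\Gamma$, and it is attained exactly by the sequences with no two equal symbols at distance at most $t+1$.

(ii) Let $q\leq t+1$, $\tau=t-q+1$ and $K_0=\sqrt{\frac{(\tau+1)n}{2(q-1)}}$. There are constants $c$ and $n_0$, depending only on $q$ and $t$, such that for all $n\geq n_0$,
\[
\max_{\w\in\Sigma_q^n}|\B_{0,1,t}(\w)|=\max_{|K-K_0|\leq c}|\B_{0,1,t}(\w_{n,K})|.
\]
This value is
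\[
\Gamma-\frac{(q-1)^\tau}{\tau!}\sqrt{\frac{2(q-1)}{\tau+1}}\;n^{\tau+3/2}+O(n^{\tau+1}).
\]
\end{Theorem}

\begin{Remark}
For $q=4$ and $t=2$, the maximum is $(9n^3+3n^2+6n+16)/2$. For $t=1$ and $q\geq3$ we recover the value $n^2(q-1)-n+2$ of \cite{BEY}. For $t=1$ and $q=2$, it is shown in \cite{BEY} that the lengths $s_k$ should be as equal as possible, and their order plays no role. When $t\geq q$, the order of the longer and shorter entries of the profile also affects the size. Our treatment of this point follows the principle that repelling particles on a lattice space themselves as evenly as possible \cite{Hub}.
\end{Remark}

Let $\Lambda$ be the linear functional on polynomials in $p$ with $\Lambda(p^b)=\pi_b$, where $\pi_b=W_{0,b}/W_{0,0}$. Since $W_{a+1,b}=W_{a,b}-W_{a,b+1}$, we have $\Lambda(\bar p^{\,a}p^b)=W_{a,b}/W_{0,0}$. Thus Theorem \ref{thm:size} reads
\begin{equation}\label{eq:Lambda}
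|\B_{0,1,t}(\w)|=I(n-1,t)+W_{0,0}\,\Lambda(H_{\w}).
\end{equation}
The \emph{free walk} is the walk in which no cell is a match. Let $H_{\rm free}$ be its expected number of tosses at gap one. The \emph{loss} of $\w$ is $\Ls(\w)=\Lambda(H_{\rm free}-H_{\w})$.

By \eqref{eq:W}, for $0\leq a\leq n-1$ the numbers $W_{a,b}$ are nonnegative and nonincreasing in $a$. For $b\leq t$ we also have
\begin{align}
W_{0,b}&=\frac{((q-1)n)^{t-b}}{(t-b)!}\,(1+O(1/n)),\qquad \pi_b=\Theta(n^{-b}),\label{eq:pi}\\
W_{a,b}&=\Theta(n^{t-b})\ \text{ and }\ W_{a,b}>0\qquad(q\geq3,\ 0\leq a\leq n-1).\label{eq:theta}
\end{align}
For \eqref{eq:theta}, compare the series in \eqref{eq:W} with $(1-z)^{-n-b}$ and $(1-(q-1)z)^{-n-b}$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:max}]
By Lemma \ref{lem:free} below, the largest balls are those of least loss. That lemma also gives (i), because for $q\geq t+2$ the sequence $01\cdots(q-1)01\cdots$ has no equal symbols at distance at most $t+1$. For (ii), Lemma \ref{lem:coarse} shows that a sequence of least loss is regular with $K=K_0+O(1)$. Together with \eqref{eq:pi}, it also gives the asymptotic value. Lemma \ref{lem:even} shows that $\w_{n,K}$ has the same loss.
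\end{IEEEproof}

\begin{Lemma}\label{lem:free}
We have $|\B_{0,1,t}(\w)|=\Gamma-W_{0,0}\Ls(\w)$ and $\Ls(\w)\geq0$. Let $g$ be the least distance between two equal symbols of $\w$, with $g=\infty$ if there are none. If $g>t+1$, then $\Ls(\w)=0$. If $g\leq t+1$ and $q\geq3$, then $\Ls(\w)>0$ and $\Ls(\w)=\Omega(n^{1-g})$.
\end{Lemma}
\begin{IEEEproof}
We first compute $H_{\rm free}$, taking $0<p<1$. Each column changes $\gamma=\text{gap}-1$ into $\max\{\gamma+1-Y,0\}$, where $Y$ is the number of outcomes $\Dn$ before the first $\Up$ in a fresh sequence of tosses. This is Lindley's recursion. After $k$ columns, $\gamma$ is the largest sum of $1-Y$ over the last $l$ columns, $0\leq l\leq k$. Reverse the order of the columns. Then $\gamma>0$ with the probability that, in one sequence of tosses, $\Up$ leads $\Dn$ at some time up to the $k$-th $\Up$. The first lead occurs at the $l$-th $\Up$ with probability $C_{l-1}p^l\bar p^{\,l-1}$. On the other hand, $\gamma=0$ after $k$ columns exactly when the walk visits $(k,k+1)$ and tosses $\Dn$ there. So, for the free walk, $\bar ph_k=1-\sum_{l=1}^kC_{l-1}p^l\bar p^{\,l-1}$, and
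\begin{equation}\label{eq:free}
H_{\rm free}=n-1-\sum_{l=2}^{n-1}(n-l)\,C_{l-1}\,p^l\bar p^{\,l-2}.
\end{equation}
With \eqref{eq:Lambda}, this proves the first claim.

Give each complete toss sequence of the free walk, with $a$ outcomes $\Dn$ and $b$ outcomes $\Up$, the mass $W_{a,b}/W_{0,0}$. Each $\Dn$ raises $i$, so $a\leq n-1$. The masses are therefore nonnegative, and they sum to $\Lambda(1)=1$. They define a probability measure $\mathbb P$, under which at most $t$ outcomes are $\Up$. An expectation under $\mathbb P$ is $\Lambda$ applied to the polynomial expectation.

Run the free walk and the walk of $\w$ on the same tosses. They have the same gap at each toss, and the walk of $\w$ is ahead by its number of slides. If it makes $S$ slides in all, then the free walk has $S$ more columns to leave when it stops. Each of these is left by a toss at gap one, or by $\Up$ at a larger gap. Let $X$ count the columns of the second kind. Then
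\begin{equation}\label{eq:couple}
\Ls(\w)=\mathbb E_{\mathbb P}[S-X],\qquad 0\leq X\leq S.
\end{equation}
Under $\mathbb P$ the gap never exceeds $t+1$, so $S=0$ if $g>t+1$. Otherwise, let $(i,i+g)$ be the first match of gap $g$. The tosses $\Dn^{i-1}\Up^{g-1}\Dn\Dn\cdots$ give $S\geq1$ and $X=0$. The last claim now follows from \eqref{eq:theta}.
\end{IEEEproof}

From now on, and in the appendices, $q\leq t+1$. For a regular sequence put
\[
\Phi=\sum_{k=1}^K\phi(L_k)-\pi_{q-2},\qquad
\phi(L)=\begin{cases}L-\sum_{s=0}^{L-2}\Lambda(\bar p^{\,s}),&q=2,\\[2pt] \pi_{q-2}+\pi_{q-1}\binom{L+1}2,&q\geq3.\end{cases}
\]

\begin{Lemma}\label{lem:est}
Let $\w$ be regular.

(i) $\Ls(\w)\geq(1-O(1/n))\,\Phi-O(n^{1-q})$.

(ii) If every $L_k$ is $\Theta(\sqrt n)$, then $\Ls(\w)\leq\Phi+O(n^{3/2-q})$.
\end{Lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{Lemma}\label{lem:coarse}
Let $n$ be large and let $\w$ have the least loss. Then $\w$ is regular, $K=K_0+O(1)$, every $L_k$ is $\Theta(\sqrt n)$, and $\Ls(\w)=n\sqrt{2\pi_{q-2}\pi_{q-1}}+O(n^{2-q})$.
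\end{Lemma}
\begin{IEEEproof}
Let $\phi''(L)=\phi(L+1)-2\phi(L)+\phi(L-1)$. This equals $\pi_{q-1}$ if $q\geq3$, and $W_{L-2,1}/W_{0,0}$ if $q=2$. So $\phi$ is convex on the range of possible profile entries, and $\phi''(L)=\pi_{q-1}(1+O(n^{-1/2}))$ for $L=O(\sqrt n)$.

The function $J(L)=L\phi(L+1)-(L+1)\phi(L)$ has the sign of the increment of $\phi(L)/L$. It satisfies $J(L)-J(L-1)=L\phi''(L)\geq0$. Both $\phi(1)$ and $\phi(2)$ are $\pi_{q-2}+O(n^{1-q})$. Hence, for $L=O(\sqrt n)$ and up to errors $O(n^{3/2-q})$,
\[
J(L)=\tfrac12\pi_{q-1}L^2-\pi_{q-2},\qquad \phi(L)=\tfrac12\pi_{q-1}L^2+\pi_{q-2}.
\]
It follows that $\phi(L)/L$ takes its minimum $\mu$ at some $L^*$, where
\[
L^*=\sqrt{2\pi_{q-2}/\pi_{q-1}}+O(1)=n/K_0+O(1),\qquad \mu=\sqrt{2\pi_{q-2}\pi_{q-1}}+O(n^{1-q}).
\]

Put $\xi(L)=\phi(L)-\mu L$, so that $\Phi=\mu n'-\pi_{q-2}+\sum_k\xi(L_k)$. The function $\xi$ is convex and nonnegative, and it vanishes at $L^*$. Its second differences are $\Theta(n^{1-q})$ up to $2L^*$. Therefore:
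\begin{itemize}
\item $\xi(L)=O(n^{1-q})$ for $L=L^*+O(1)$;
\item $\xi(L)=\Omega(n^{1-q})\binom{|L-L^*|}2$ for $L\leq2L^*$;
\item $\xi(L)=\Omega(n^{2-q})$ for $L>2L^*$.
\end{itemize}
There is a profile with $\lfloor n'/L^*\rfloor$ entries, each equal to $L^*+O(1)$. Lemma \ref{lem:est}(ii), applied to it, gives
\[
\Ls(\w)\leq\mu n'-\pi_{q-2}+O(n^{3/2-q})=O(n^{5/2-q}).
\]
By Lemma \ref{lem:free}, a sequence that is not regular has loss $\Omega(n^{3-q})$. So $\w$ is regular. Lemma \ref{lem:est}(i) now gives the stated value of $\Ls(\w)$, and also $\sum_k\xi(L_k)=O(n^{3/2-q})$. Consequently $L_k=L^*+O(n^{1/4})$ for every $k$, $K=\Theta(\sqrt n)$, and $\sum_k(L_k-L^*)^2=O(\sqrt n)$. By the Cauchy--Schwarz inequality, $|n'-KL^*|=O(\sqrt n)$. Hence $K=K_0+O(1)$.
\end{IEEEproof}

To choose among these profiles, we need the exact dependence of $H_{\w}$ on them. Since $\Lambda(p^b)=0$ for $b>t$, we work in the ring $\mathcal R=\mathbb Z[p]/(p^{t+1})$. There, $O(p^e)$ denotes a multiple of $p^e$.

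\begin{Lemma}\label{lem:struct}
There are an integer $M$, positive integers $\gamma_m$, and elements $\lambda,\kappa_m,\alpha,\beta,\alpha_k,\beta_k,\theta_K$ of $\mathcal R$, depending only on $q$, $t$ and their indices, with the following properties. First,
\begin{gather*}
\lambda=1-p^{q-1}+O(p^q),\qquad \kappa_m=\gamma_mp^{q-1+m}+O(p^{q+m}),\\
\alpha,\beta=1+O(p),\qquad \alpha_k-\alpha,\ \beta_k-\beta=O(p^{q-1+k}).
\end{gather*}
Second, put $\eta(L)=1+\lambda+\cdots+\lambda^{L-1}$. Every regular sequence with all $L_k\geq3M$ satisfies, in $\mathcal R$,
\begin{equation}\label{eq:struct}
H_{\w}=\theta_K+\sum_{r\geq1}\ \sum_{1\leq k_1<\cdots<k_r\leq K}(-1)^{r-1}\alpha_{k_1}\beta_{K+1-k_r}\prod_{i=2}^r\kappa_{k_i-k_{i-1}}\prod_{i=1}^r\eta(L_{k_i}).
\end{equation}
\end{Lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{Lemma}\label{lem:even}
Let $n$ be large, let $\w$ have the least loss, and let $K$ be the length of its profile. Then $\Ls(\w_{n,K})=\Ls(\w)$.
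\end{Lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\section{The Single-Deletion Multiple-Substitution Ball Size}
This size was found for $q=2$ in \cite{AY}, for $t=1$ in \cite{SWWY}, and for $t=2$ in \cite{AMN}.

\begin{Theorem}\label{thm:ds}
For all $q,n\geq2$, $t\geq0$ and $\w\in\Sigma_q^n$ with $\rho$ runs,
\[
|\B_{t,1,0}(\w)|=\sum_{m=0}^{\rho-1}\sum_{j=0}^{\lfloor m/2\rfloor}\binom{\rho-1}m(q-2)^{\rho-1-m}f(m,j)\sum_{i=0}^{t-j-(\rho-1-m)}\binom{n-\rho}i(q-1)^i,
\]
where $f(m,j)=(m-2j+1)\big(\binom mj-\binom m{j-1}\big)$.
\end{Theorem}
\begin{IEEEproof}
Delete a symbol from the $r$-th run. Position $k$ of the result holds $\omega_k$ if $k$ is one of the first $r-1$ boundaries, and $\omega_{k+1}$ if $k$ is a later boundary. The other $n-\rho$ positions do not depend on $r$.

Let $\vy\in\Sigma_q^{n-1}$ disagree with these subsequences in $i$ of those $n-\rho$ positions. Mark a boundary $k$ with $0$ if $y_k=\omega_k$, and with $1$ if $y_k=\omega_{k+1}$. The marks form a binary sequence of some length $m$. At each unmarked boundary, $y_k$ has $q-2$ possible values and disagrees for every $r$. Let $j$ be the Hamming distance from the sequence of marks to the nearest nondecreasing sequence. Then $\vy$ lies in the ball exactly when $i+j+(\rho-1-m)\leq t$.

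The longest nondecreasing subsequence of the marks has length $m-j$. By Schensted's correspondence \cite{Sch}, such binary sequences are in bijection with pairs of tableaux of shape $(m-j,j)$, one semistandard on two letters and one standard. There are $m-2j+1$ of the first kind and $\binom mj-\binom m{j-1}$ of the second.
\end{IEEEproof}

\section{The Multiple-Insertion Single-Substitution Ball Size}
The case $t=1$ of this channel is treated in \cite{AY} and \cite{AMN}.

\begin{Definition}
Let $N'_{r,a,b}(\w)$ be the number of ways to choose indices $1\leq k_0<\cdots<k_r\leq n$ and, for each $1\leq i\leq r$, a $1$-shape that $\w_{[k_{i-1},k_i]}$ fits, with $a$ descents and $b$ ascents in total.
\end{Definition}

\begin{Theorem}\label{thm:is}
For all $q,n\geq2$, $t\geq0$ and $\w\in\Sigma_q^n$,
\[
|\B_{1,0,t}(\w)|=I(n,t)+\sum_{\substack{r+b\leq t\\ a\leq b}}(-1)^rN'_{r,a,b}(\w)\,[z^{t-r-b}]\frac{(q-1)^{r+1}}{(1-(q-1)z)^{n-a}(1-(q-2)z)^{a+b}}.
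\]
In particular,
\[
|\B_{1,0,2}(\w)|=I(n,2)+\left(n\binom{n+1}2-n\sum_i\binom{\ell_i}2+\sum_i\binom{\ell_i}3\right)(q-1)^3-F'(\w)(q-1)^2.
\]
Here $F'(\w)$ is the number of pairs $l<k$ such that $\w_{[l,k]}$ uses exactly two symbols and all its runs, except possibly the first and the last, have length one.
\end{Theorem}
\begin{IEEEproof}
Follow the proof of Lemma \ref{lem:gf}, with a substitution in place of the deletion in the definition of $j$. The pointers start at $(1,1)$, and $j'=\max\{j+\ind[c=\omega_j],\,i+1\}$. At positive gaps the walk is as before, except that $\Dn$ always leads to $(i+1,j)$. From $(i,i)$, one symbol leads to $(i+1,i+1)$ and $q-1$ symbols lead to $(i,i+1)$. Give these two moves the weights $1-(q-1)z$ and $(q-1)z$. The generating function of each move is again its weight, multiplied by $u$ if it raises $i$.

The quantity $u^{-\text{gap}}$ is preserved on average at positive gaps. At gap zero it grows on average by $(q-1)(1-qz)$. If $h'_k$ is the total weight of visiting $(k,k)$, we obtain
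\[
\sum_t|\B_{1,0,t}(\w)|\,z^t=\frac1{(1-(q-1)z)^n}\left(\frac1{1-qz}+(q-1)\sum_{k=1}^nh'_k\right).
\]
The argument of Lemma \ref{lem:chain}, applied to the last visit at gap zero, gives $\sum_kh'_k=\sum N'_{r,a,b}(\w)\,(-(q-1)z)^r\,\bar p^{\,a}p^b$. This proves the first formula. For the second, $N'_{r,0,0}=\sum_i\binom{\ell_i}{r+1}$, and $F'(\w)$ counts the substrings that fit $(1,2)$ or $(1,2,1)$.
\end{IEEEproof}

\section{Concluding Remarks}
We extended each of the three formulas of \cite{AMN} to an unbounded number of errors of one type, and we studied the largest single-deletion multiple-insertion balls. Theorem \ref{thm:max}(ii) concerns large $n$ only. We did not compute its constants $c$ and $n_0$, nor did we single out the best $K$ among the boundedly many candidates. Two further questions are whether evenly spaced defects remain optimal for two or more deletions, and whether similar formulas exist when all three types of errors occur.

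\appendices
\section{Proof of Lemma \ref{lem:est}}
A \emph{route from $i$} is a piece of a path that starts with $\Up$ at $(i,i+1)$ and does not return to gap one. Both $h_i$ and $1-h_i$ are sums of monomials $\bar p^{\,a}p^b$ with $a\leq i-1$. For $1-h_i$, this is seen by stopping the paths that miss $(i,i+1)$ when they enter column $i+2$. Since $W_{a,b}$ is nonnegative and nonincreasing in $a$, a route from $i$ of weight $\bar p^{\,a}p^b$ is followed with $\mathbb P$-probability
\begin{equation}\label{eq:route}
\Lambda(h_i\bar p^{\,a}p^b)\leq\Lambda(h_ip^b)\leq\pi_b.
\end{equation}
Only routes with $b\leq t$ matter, and these have fewer than $2t$ tosses.

Under the hypothesis of (ii), such a route spans $O(\sqrt n)$ columns. Indeed, away from the defects a cell of gap at most $t+1$ is a match only if $q$ divides its gap. For a defect $d$, a cell with such a gap in column $d+q-1$ is not a match, since $\omega_{d+q-1}=\omega_d\neq\omega_{d-1}$. So there are $O(n^{3/2})$ routes with $b\leq t$, and $O(\sqrt n)$ of them end on entering a given column.

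\emph{The case $q=2$.} The cell $(i+1,i+2)$ can be entered only from $(i,i+1)$, or by $\Dn$ from $(i,i+2)$. So $h_{i+1}=\bar ph_i$ whenever $\w_{[i,i+2]}$ is alternating, and
\[
H_{\w}=\sum_{k:\,L_k\geq2}h_{d_{k-1}+1}\sum_{s=0}^{L_k-2}\bar p^{\,s}.
\]
By \eqref{eq:free}, $\Lambda(H_{\rm free})=n-1-O(1/n)$. Hence
\[
\Ls(\w)=\Phi-O(1/n)+\sum_k\sum_{s=0}^{L_k-2}\Lambda\big((1-h_{d_{k-1}+1})\bar p^{\,s}\big).
\]
Each term of the double sum lies between $0$ and $\Lambda(1-h_{d_{k-1}+1})$. This proves (i).

For (ii), note that $h_1=1$, and let $d$ be a defect. A walk that misses $(d+1,d+2)$ follows a route from some $l\leq d$ into column $d+3$. This route has at least two outcomes $\Up$, because $\w_{[l,d+2]}$ is not alternating. By \eqref{eq:route}, $\Lambda(1-h_{d+1})=O(n^{-3/2})$. So the double sum is $O(n^{-1/2})$.

\emph{The case $q\geq3$.} By \eqref{eq:theta}, each toss is $\Up$ with conditional $\mathbb P$-probability $O(1/n)$, whatever the earlier tosses. After the walk of $\w$ stops, the free walk makes at most $S+t$ tosses, and none if $S=0$. So \eqref{eq:couple} gives
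\begin{equation}\label{eq:LS}
(1-O(1/n))\,\mathbb E_{\mathbb P}S\leq\Ls(\w)\leq\mathbb E_{\mathbb P}S.
\end{equation}
No cell of gap less than $q-1$ is a match. Thus $\mathbb E_{\mathbb P}S$ is the sum of the probabilities of all routes that end at a match. We single out two families of them.

(a) From each defect $d$, the tosses $\Up^{q-2}$ lead to the match $(d,d+q-1)$. This gives $K-1$ routes.

(b) Let $d_{k-1}\leq i<d_k$. If $i$ is not a defect, the tosses $\Up^{q-1}$ lead to $(i,i+q)$. By \eqref{eq:period}, the walk then passes $d_k-1-i$ matches and arrives at $(d_k-1,d_k-1+q)$. If $k=K$, this cell is a match. If $k<K$ it is not, and $\Dn$ leads to the match $(d_k,d_k+q-1)$. In both cases we get $d_k-i$ routes from $i$. If $i=d_{k-1}$ is a defect and $L_k\geq2$, the tosses $\Up^{q-1}$ lead to $(i+1,i+1+q)$, and we get $d_k-i-1$ routes in the same way. So for each $k$ this family has $\binom{L_k+1}2-1$ or $\binom{L_k+1}2$ routes, each of weight $p^{q-1}$ or $\bar pp^{q-1}$.

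Let $\sigma_j$ be the $\mathbb P$-probability that column $j$ is left by a slide, so that $\sum_j\sigma_j=\mathbb E_{\mathbb P}S$. A walk that misses $(i,i+1)$ leaves column $i+1$ by a slide or by $\Up$. A column has at most $t+1$ tosses, so $\Lambda(1-h_i)\leq\sigma_{i+1}+O(1/n)$. By \eqref{eq:theta}, $\Lambda((1-h_i)p^b)=O(n^{-b})\Lambda(1-h_i)$. Hence a route from $i$ of weight $p^b$ or $\bar pp^b$, with $b\leq t$, has probability at least
\[
\pi_b-\Lambda((1-h_i)p^b)-\pi_{b+1}\geq\pi_b\big(1-O(1/n)-O(\sigma_{i+1})\big).
\]
Each $i$ starts at most one route of family (a) and at most $n$ routes of family (b). Summing over both families gives
\[
\mathbb E_{\mathbb P}S\geq(1-O(1/n))(\Phi-K\pi_{q-1})-O(n^{2-q})\,\mathbb E_{\mathbb P}S.
\]
Since $\Phi\geq(K-1)\pi_{q-2}$, we have $K\pi_{q-1}=O(\Phi/n)+O(n^{1-q})$. Now (i) follows from \eqref{eq:LS}.

For (ii), consider the other routes that end at a match. None has fewer than $q-1$ outcomes $\Up$. A route with exactly $q-1$ of them that reaches gap $q$ begins with $\Up^{q-1}$ and lies in family (b). A route that stays below gap $q$ slides only at defects, so it has bounded length and ends at a defect; there are $O(K)$ such routes. The remaining $O(n^{3/2})$ routes have $b\geq q$. By \eqref{eq:route},
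\[
\mathbb E_{\mathbb P}S\leq\Phi+O(Kn^{1-q})+O(n^{3/2-q})=\Phi+O(n^{3/2-q}).
\]
With \eqref{eq:LS}, this proves (ii).

\section{Proof of Lemma \ref{lem:struct}}
Let an outcome $\Up$ at gap $t+1$ act as a slide. This does not change $H_{\w}$ in $\mathcal R$, and it keeps all gaps in $[1,t+1]$. We describe the walk on entering a column by a row vector over $\mathcal R$, with basis $e_1,\ldots,e_{t+1},e_*$. The coefficient of $e_g$ is the probability of gap $g$. The coefficient of $e_*$ is the expected number of tosses made so far at gap one. Each column acts linearly, fixes $e_*$, and preserves the sum of the other coefficients.

\emph{1) Plain columns.} Call a column \emph{plain} if its cells of gaps $1,\ldots,t+1$ exist and are matches exactly when $q$ divides the gap. Let $T$ be the map of a plain column, and let $T_0$ be its block on the gaps $1,\ldots,q-1$. No weight enters this block from larger gaps.

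Modulo $p$, the map $T_0$ sends every $e_g$ to $e_1$, so its characteristic polynomial is $(x-1)x^{q-2}$. By Hensel's lemma, $\mathcal R^{q-1}$ splits into an eigenline $\mathcal R\nu$, with eigenvalue $\lambda=1+O(p)$, and a complement on which $T_0$ is nilpotent. Normalize $\nu$ to have sum one. For large $m$, the vector $e_1T_0^m$ is $(1+O(p))\nu$, and exactly one of its paths ends at gap $g$ with only $g-1$ outcomes $\Up$. So $\nu_g=p^{g-1}+O(p^g)$. Weight leaves the block only by $\Up$ at gap $q-1$. Therefore $1-\lambda=p\nu_{q-1}=p^{q-1}+O(p^q)$.

The map $T$ fixes each $e_{aq}$. Weight on any other gap above $q$ falls to a multiple of $q$ within one column unless $\Up$ is tossed, so it vanishes after $t+1$ plain columns. Hence some power $T^{m_0}$ maps every vector into the span $\mathcal S$ of $\nu,e_q,e_{2q},\ldots$ and $e_*$.

For $\vy\in\mathcal S$, let $y_0$ be the coefficient of $\nu$, and let $y_a$ be that of $e_{aq}$ for $a\geq1$. Put
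\[
\zeta=\nu T-\nu=(1-\lambda)(e_q-\nu)+(1+O(p))\,e_*.
\]
Then $\zeta T=\lambda\zeta$, the map $T$ is invertible on $\mathcal S$, and
\begin{equation}\label{eq:T}
\vy T^m=\vy+\eta(m)\,y_0\,\zeta\qquad(\vy\in\mathcal S,\ m\in\mathbb Z),
\end{equation}
where $\eta(-m)=-\lambda^{-m}\eta(m)$.

\emph{2) The expansion.} Let $j_k=d_{k-1}+q-\chi$. Then $j_{k+1}-j_k=L_k$ and $n+1=j_{K+1}+2\chi-1$. A column $j$ is plain unless $j\leq t+1$, or $d+q-1\leq j\leq d+t+1$ for some defect $d$. Choose $M$ large in terms of $q$ and $t$, and assume that all $L_k\geq3M$.

For $2\leq k\leq K$, the block of columns $j_k-M,\ldots,j_k+M-1$ begins and ends with at least $m_0+q$ plain columns. Its pattern of matches is the same for every defect, so it defines one map $R':\mathcal S\to\mathcal S$. Put $R=T^{-M}R'T^{-M}$. Define $\vx\in\mathcal S$ so that $\vx T^M$ is the vector on entering column $j_1+M$. Let $\varphi(\vy)$ be the coefficient of $e_*$ in $\vy T^{2\chi-1}$. Then
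\[
H_{\w}=\varphi\big(\vx\,T^{L_1}RT^{L_2}R\cdots RT^{L_K}\big).
\]
Expanding each power of $T$ by \eqref{eq:T} gives \eqref{eq:struct}, with
\[
\theta_K=\varphi(\vx R^{K-1}),\qquad\alpha_k=(\vx R^{k-1})_0,\qquad\kappa_m=-(\zeta R^m)_0,\qquad\beta_k=\varphi(\zeta R^{k-1}).
\]

\emph{3) The entries of $R$.} Let $R_{ab}$, $a,b\geq0$, be the entries of $R$ in the coordinates $y_a$, and let $d$ be the defect of the block. We first claim that
\begin{equation}\label{eq:row0}
x_b,\ R_{0b}=O(p^{q+b-1})\qquad(b\geq1).
\end{equation}
For $b\geq2$, reaching gap $bq$ costs a factor $p^{bq-1}$, and $bq-1\geq q+b-1$.

For $b=1$, the terms of order $p^{q-1}$ in $\nu R'$ come from paths whose gap never decreases. Such a path cannot meet the non-match $(d-1,d+q-1)$. So it leaves gap one at a cell $(i,i+1)$ with $d+1-\chi\leq i\leq d+M-\chi$, and each such $i$ gives one path. Thus $R'_{01}=Mp^{q-1}+O(p^q)$. The right factor $T^{-M}$ subtracts $Mp^{q-1}+O(p^q)$. The left factor changes this entry by $O(p^q)$ only, because $R'_{01}=O(p)$ and, as we show next, $R'_{11}=O(p)$. The same count, with $1\leq i\leq M$, gives $x_1=O(p^q)$.

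Now let $a,b\geq1$. A path that enters the block with gap $aq$ must toss in column $d+q-1$. To end with gap $bq\geq aq$, it needs at least $\max\{1,(b-a)q\}\geq1+b-a$ outcomes $\Up$. So, for $b\geq a-1$, the entry $R'_{ab}$ is $O(p^{1+b-a})$, and its coefficient of $p^{1+b-a}$ is a number of paths. Among these entries, passing from $R'$ to $R$ changes only those with $b=1$, by $-(Mp^{q-1}+O(p^q))R'_{a0}$. This affects the coefficient in question only when $q=2$ and $a=b=1$, where it subtracts $M$.

In that case, $M$ paths toss $\Dn$ at $(d-1,d+1)$ and later leave gap one by a single $\Up$. If $t\geq2$, there is one more path, which tosses $\Up$ at $(d-1,d+1)$ and $\Dn$ at $(d+1,d+4)$. If $q\geq3$, the path that tosses $\Dn$ at $(d-1,d+q-1)$ and $\Up$ at $(d+1,d+q)$ returns to gap $q$. We conclude that
\begin{equation}\label{eq:rows}
R_{ab}=r_{ab}\,p^{1+b-a}+O(p^{2+b-a})\qquad(a,b\geq1,\ b\geq a-1),
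\end{equation}
with integers $r_{ab}\geq0$, and that $r_{11}\geq1$ if $t\geq q$.

\emph{4) The estimates.} Say that $\vy\in\mathcal S$ has \emph{level} $e$ if $\sum_{a\geq0}y_a=0$ and $y_a=c_ap^{e+a-1}+O(p^{e+a})$ for all $a\geq1$, with integers $c_a$. Then $y_0=-c_1p^e+O(p^{e+1})$. By \eqref{eq:row0} and \eqref{eq:rows}, the vector $\vy R$ has level $e+1$, with coefficients $c'_b=\sum_{1\leq a\leq b+1}c_ar_{ab}$.

The vector $\zeta$ has level $q-1$, with coefficients $(1,0,0,\ldots)$. Hence $\kappa_m=\gamma_mp^{q-1+m}+O(p^{q+m})$ with $\gamma_m\geq r_{11}^m$. This is positive if $t\geq q$. If $t=q-1$, then $\kappa_m=0$ in $\mathcal R$, and we may take $\gamma_m=1$.

The vector $\vx R-\vx$ has level $q$, so $\alpha_{k+1}-\alpha_k=O(p^{q-1+k})$. Also $\alpha_1=1+O(p)$. Thus $\alpha_k$ is eventually constant in $\mathcal R$, and its final value $\alpha$ has the required properties.

Finally, reversal preserves all ball sizes, so it preserves $H_{\w}$ by Lemma \ref{lem:gf}. The right side of \eqref{eq:struct} is affine in each $\eta(L_k)$, and $\eta(L+1)-\eta(L)=\lambda^L$ is a unit. So its coefficients are determined by its values. Comparing the coefficients of $\eta(L_1)$ and $\eta(L_K)$ gives $\alpha_1\beta_K=\alpha_K\beta_1$ for every $K$. Since $\beta_1=\varphi(\zeta)=1+O(p)$, the claims on $\beta_k$ hold with $\beta=\alpha\beta_1/\alpha_1$.

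\section{Proof of Lemma \ref{lem:even}}
By Lemma \ref{lem:coarse}, $K$ and all $L_k$ are $\Theta(\sqrt n)$, so \eqref{eq:struct} applies. The sequence $\w$ maximizes $\Lambda(H_{\w})$. For $f=\sum f_bp^b\in\mathcal R$ put $\|f\|=\sum|f_b|n^{-b}$. This norm is submultiplicative, and $\Lambda(f)=O(\|f\|)$. For $L=O(\sqrt n)$ we have $\|\lambda^L-1\|=O(n^{-1/2})$ and $\|\eta(L)-L\|=O(1)$. Also $\|\kappa_m\|=O(n^{1-q-m})$, and the terms of \eqref{eq:struct} with $k_r-k_1>\tau$ vanish.

\emph{1) The entries of the profile differ by at most one.} By these bounds, the partial derivative of \eqref{eq:struct} with respect to any $\eta(L_k)$ is within $O(n^{1/2-q})$ of $\alpha\beta$ in norm. Suppose that $L_k\geq L_l+2$, and move one unit from $L_k$ to $L_l$. Up to an error of norm $O(n^{1/2-q})$, this changes $H_{\w}$ by
\[
\alpha\beta(\lambda^{L_l}-\lambda^{L_k-1})=\alpha\beta(1-\lambda)\sum_{s=L_l}^{L_k-2}\lambda^s.
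\]
So $\Lambda(H_{\w})$ changes by $(L_k-L_l-1)(\pi_{q-1}+O(n^{1/2-q}))>0$, a contradiction.

We can therefore write $L_k=L+\epsilon_k$, where $L=\lfloor(n'-1)/K\rfloor$ and $\epsilon\in\{0,1\}^K$. Let $\epsilon^*$ be the binary sequence of $\w_{n,K}$. Its partial sums are $1+\lfloor k\vartheta\rfloor$ for $k\geq1$, where $\vartheta=(n'-1)/K-L$. Note that $K\vartheta$ is an integer. For $1\leq m<K$:
\begin{itemize}
\item the prefix of $\epsilon^*$ of length $m$ has sum $1+\lfloor m\vartheta\rfloor$;
\item every other substring of length $m$ has sum $\lfloor m\vartheta\rfloor$ or $\lceil m\vartheta\rceil$;
\item the suffix of length $m$ has sum $\lceil m\vartheta\rceil$.
\end{itemize}
In particular, $0\vv0$ and $1\vv1$ never both occur in $\epsilon^*$.

\emph{2) Expansion in $\epsilon$.} Substitute $\eta(L_k)=\eta(L)+\lambda^L\epsilon_k$ in \eqref{eq:struct}. For a nonempty set $A$, the coefficient of $\prod_{k\in A}\epsilon_k$ is a sum over the sets $\{k_1<\cdots<k_r\}\supseteq A$. Boundedly many of its terms are nonzero, and each has norm
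\begin{equation}\label{eq:term}
O\big(n^{(1-q)(r-1)-(k_r-k_1)+(r-|A|)/2}\big).
\end{equation}
Write $\Lambda$ of this coefficient as $c_A+c'_A$. Here $c_A$ is obtained by replacing all $\alpha_k,\beta_k$ by $\alpha,\beta$ and letting the $k_i$ range over $\mathbb Z$. So $c_A$ is invariant under translations of $A$.

For $1\leq m\leq\tau$ put $\delta_m=\gamma_m\pi_{q-1+m}=\Theta(n^{1-q-m})$. Call $\max A-\min A$ the \emph{span} of $A$. In \eqref{eq:term}, each element outside $A$ costs a factor $O(n^{-1/2})$. Hence $c_A=0$ if the span exceeds $\tau$, and for span $1\leq m\leq\tau$,
\begin{equation}\label{eq:bulk}
c_A=-\ind[|A|=2]\,\delta_m+O(n^{-1/2}\delta_m).
\end{equation}

At the left end, the correction $c'_A$ has two sources. The terms that contain $\alpha_{k_1}-\alpha$ are multiples of $p^{q-1+k_r}$ and have norm $O(n^{1-q-k_r})$. The terms with $k_1\leq0$ must be removed, and they too are multiples of $p^{q-1+k_r}$. So there is no correction from the left unless $m=\max A\leq\tau$; we then call $m$ the \emph{depth} of $A$. By \eqref{eq:term}, each removed term has norm $O(n^{1-q-m})$, except the one for the set $\{0,m\}$ when $A=\{m\}$. Therefore
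\begin{equation}\label{eq:edge}
c'_A=\ind[|A|=1]\,L\delta_m+O(\delta_m).
\end{equation}
The same holds at the right end, with depth $m=K+1-\min A$. For all other sets, $c'_A=0$.

\emph{3) Comparison with $\epsilon^*$.} Let $Z=\Lambda(H_{\w})-\Lambda(H_{\w_{n,K}})\geq0$. We must show that $Z=0$. For a binary sequence $\vv$, let $\Delta(\vv)$ be its number of occurrences as a substring of $\epsilon$, minus its number of occurrences in $\epsilon^*$. Consider the statement

$(P_m)$: $\Delta(\vv)=0$ whenever $|\vv|\leq m$, and $\epsilon$ and $\epsilon^*$ have the same prefix and the same suffix of length $m-1$.

Under $(P_m)$, the terms $c_A$ of span less than $m$ cancel in $Z$, and so do the terms $c'_A$ of depth less than $m$. Now $(P_1)$ holds, and $(P_{\tau+1})$ gives $Z=0$. We proceed through $m=1,\ldots,\tau$. Assuming $(P_m)$, we either prove $(P_{m+1})$ or prove $Z=0$ directly.

Let $G=\epsilon_m+\epsilon_{K+1-m}-\epsilon^*_m-\epsilon^*_{K+1-m}$. Spans and depths greater than $m$ contribute $O((K+L)\delta_m/n)$ to $Z$. So \eqref{eq:bulk} and \eqref{eq:edge} give
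\begin{equation}\label{eq:Z}
Z/\delta_m=LG-\sum_{|\vv|=m-1}\Delta(1\vv1)+O\Big(n^{-1/2}\sum_{|\vv|=m+1}|\Delta(\vv)|\Big)+E.
\end{equation}
Here $E=O(1)$, and $E=O(n^{-1/2})$ if the prefixes and suffixes of length $m$ agree.

Every occurrence of a substring extends to the right unless it is a suffix, and to the left unless it is a prefix. Hence, for $|\vv|=m-1$ and $a\in\{0,1\}$, the numbers
\begin{equation}\label{eq:marg}
\Delta(a\vv0)+\Delta(a\vv1),\qquad\Delta(0\vv a)+\Delta(1\vv a)
\end{equation}
have absolute value at most one. They vanish if the prefixes and suffixes of length $m$ agree. In particular, $|\Delta(1\vv1)-\Delta(0\vv0)|\leq2$. One of $\Delta(1\vv1)$ and $\Delta(0\vv0)$ is nonnegative, because one of these substrings is absent from $\epsilon^*$. So $\Delta(1\vv1)\geq-2$. Since $K=O(\sqrt n)$, equation \eqref{eq:Z} gives $0\leq LG+O(1)$. Therefore $G\geq0$.

Suppose first that $m\vartheta\notin\mathbb Z$. Then the prefix and the suffix of $\epsilon^*$ of length $m$ both have sum $1+\lfloor m\vartheta\rfloor$. By $(P_m)$, no substring of $\epsilon$ of length $m$ has a larger sum. Since $G\geq0$, the prefixes and suffixes of length $m$ agree. So the numbers \eqref{eq:marg} vanish, and
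\[
\Delta(1\vv1)=\Delta(0\vv0)=-\Delta(0\vv1)=-\Delta(1\vv0)\geq0.
\]
With $Q=\sum_{|\vv|=m-1}\Delta(1\vv1)$, equation \eqref{eq:Z} becomes $0\leq-Q+O(n^{-1/2})(Q+1)$. Hence $Q=0$, and $(P_{m+1})$ holds.

Suppose now that $m$ is the first index with $m\vartheta\in\mathbb Z$. In $\epsilon^*$, exactly one substring of length $m$ has sum $m\vartheta+1$, and all others have sum $m\vartheta$. By $(P_m)$, the same is true of $\epsilon$. Since $G\geq0$, the exceptional substring of $\epsilon$ is its prefix or its suffix. For $1\leq k<m$ we have $k\vartheta\notin\mathbb Z$, so the prefix and the suffix of $\epsilon$ of length $k$ both have sum $1+\lfloor k\vartheta\rfloor$. After reversing $\epsilon$ if necessary, its partial sums are therefore $1+\lfloor k\vartheta\rfloor$ for $1\leq k\leq m$, and every later substring of length $m$ has sum $m\vartheta$. This forces $\epsilon=\epsilon^*$. Reversal preserves the ball size, so $Z=0$.

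\end{document}
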